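# On the Statistical Price of the Lower-level Game in Bilevel Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order solvers for bilevel minimax optimization warm-start their inner loop, so the trained model depends on every hyperparameter visited. The available generalization bounds for two-timescale solvers grow exponentially in the number $T$ of outer iterations, and lower bounds were left open. We determine the worst-case generalization gap up to a logarithmic factor. With $d$ hyperparameters, $m\ge dT^2$ validation samples (but not exponentially many in $T$) and the usual decaying inner step sizes, it is $T\sqrt{d/m}$ for convex minimization at the lower level, $T^{3/2}\sqrt{d/m}$ for convex–concave games, and $T^2\sqrt{d/m}$ without convexity. A lower-level game is therefore polynomially more expensive than a lower-level minimization. For general step sizes, the rates also separate alternating from simultaneous descent-ascent. The upper bounds hold for every outer optimizer and every inner dimension, and they do not depend on the horizon under strong convexity–concavity. Their main tool is an extension of the Gaussian contraction principle to piecewise contractions.

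**Keywords:** Bilevel minimax optimization; generalization error; Gaussian width; lower bounds

## 1 Introduction

Bilevel minimax optimization (BMO) tunes a hyperparameter against the outcome of a zero-sum game:
$$
\min_{x\in\mathcal X}\ \mathbb E_\xi\big[f(x,y^*(x),z^*(x);\xi)\big]\quad\text{s.t.}\quad (y^*(x),z^*(x))\ \text{solves}\ \min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\mathbb E_\zeta\big[g(x,y,z;\zeta)\big].
$$
Here $\xi$ is a validation sample and $\zeta$ is a training sample. A typical example is a small weighting network $x$ that steers the training of a large adversarial model $(y,z)$.

Zhang and Yuan (2026) began the generalization analysis of this problem. They studied single-timescale stochastic gradient descent-ascent (SSGDA) and its two-timescale versions with one inner loop (TSGDA-1) or two (TSGDA-2). For TSGDA-1 with $T$ outer and $K$ inner iterations, their bound has the form $3^{T/2}T^{c+1}K^{(c+1)T+1}/m$. They suggest that the minimax structure makes generalization intrinsically harder, and they leave lower bounds for future work.

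The difficulty comes from warm starts. The final model is a function of the whole schedule $x^0,\dots,x^{T-1}$, and every entry of the schedule may depend on the validation set.

| Reference | Target | Technique | Lower level | Outer optimizer |
|---|---|---|---|---|
| Bao et al. (2021) | Upper bounds on the gap | Uniform stability | Min, restarted | SGD, GD |
| Wang et al. (2024) | Lower bounds on stability | Uniform stability | Min | SGD |
| Zhang et al. (2024) | Upper bounds on the gap | On-average stability | Min, warm-started | SGD |
| Zhang and Yuan (2026) | Upper bounds on the gap | On-average stability | Minimax, warm-started | SGD |
| This paper | Matching bounds on the gap | Gaussian width | Min and minimax, warm-started | Arbitrary |

*Table 1: Generalization analyses of gradient-based bilevel methods.*

### 1.1 Related Work

*Analysis tools.* By the Sudakov–Fernique inequality, a contraction cannot increase Gaussian width. Maurer (2016) gives a chain rule for families of maps, but its leading constant exceeds one and compounds under iteration. Our inequality has leading constant one. Its proof uses an interpolation familiar from Gaussian concentration (Pisier, 1986) and the Kneser–Poulsen problem (Bezdek and Connelly, 2002). Our lower bounds borrow two ideas: losses that are defined separately near the points of a packing (Feldman, 2016), and encoding the sample in the iterates (Schliserman et al., 2024).

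*Generalization theory for minimax optimization.* Farnia and Ozdaglar (2021) and Lei et al. (2021) analyze the stability of single-level descent-ascent. Approximate nonexpansiveness, which we use in Lemma 3, appears in Bassily et al. (2020) and Lei et al. (2021).

*Generalization guarantees for bilevel optimization.* The analyses in Table 1, and those of Ding et al. (2022) and Zhou et al. (2026), follow a particular outer update. The two-timescale bounds of Zhang et al. (2024) are exponential in the number of outer iterations even for convex problems. The lower bounds of Wang et al. (2024) concern stability, and instability alone does not imply a large gap. Uniform convergence bounds are known when the model is a Lipschitz function of a single hyperparameter vector (Oymak et al., 2021; Shen et al., 2026). Vicol et al. (2022) observe that warm starts behave differently: the inner variables can retain much information about the outer objective even when $x$ has low dimension. This leaves the following question.

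> ***How much can a warm-started BMO solver overfit the validation set, and how much of this is due to the game?***

### 1.2 Contributions

- **Sharp rates.** We determine the worst-case gap of TSGDA-1 for convex, convex–concave and nonconvex lower levels (Theorem 6). Under the assumptions of Zhang and Yuan (2026), the gap is polynomial in $T$ and logarithmic in $K$.
- **The price of the game.** The convex–concave rate is the convex rate plus one explicit term. This term is attained by the first-order outer gradient update, and it depends on the order in which the players move.
- **A contraction principle.** Theorem 1 controls Gaussian width under piecewise contractions. It also gives bounds that are independent of $T$ and $K$ for strongly-convex–strongly-concave games, whatever the outer optimizer.

## 2 Problem Formulation

The validation set has $m=m_1$ i.i.d. samples $\xi_i$. The training set is independent of it and has $m_2$ i.i.d. samples. Write $w=(y,z)\in\mathcal W=\mathcal Y\times\mathcal Z$, where $\mathcal Y,\mathcal Z$ are closed convex sets with nonempty interior in Euclidean spaces of any dimension. The set $\mathcal X\subset\mathbb R^d$ lies in a ball of radius $D\ge1$. The upper-level risks are
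$$
\mathcal R(x,w)=\mathbb E_\xi f(x,w;\xi),\qquad \mathcal R_m(x,w)=\frac1m\sum_{i=1}^m f(x,w;\xi_i).
$$
The *generalization gap* of an algorithm with output $(x^T,w^T)$ is $\mathbb E[\mathcal R(x^T,w^T)-\mathcal R_m(x^T,w^T)]$.

### 2.1 Learning Algorithms

The inner variable starts at a fixed point, which we take as the origin. Round $t=0,\dots,T-1$ starts from the state $w^t$ left by the previous round. In TSGDA-1 it makes $K$ steps
$$
y^+=\Pi_{\mathcal Y}\big(y-\gamma\nabla_yg(x^t,y,z;\zeta)\big),\qquad z^+=\Pi_{\mathcal Z}\big(z+\gamma\nabla_zg(x^t,\hat y,z;\zeta)\big).
$$
The update is *simultaneous* if $\hat y=y$ and *alternating* if $\hat y=y^+$. Zhang and Yuan use the alternating order in TSGDA-1. The step sizes $\gamma=\gamma^{t,k}\in(0,1]$ are fixed in advance, and the training samples $\zeta=\zeta^{t,k}$ are selected independently of the validation set.

SSGDA is the case $K=1$. A round of TSGDA-2 makes $K$ descent steps with $z$ frozen and then $Q$ ascent steps with $y$ frozen.

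An *outer rule* is any measurable way of choosing $x^0,\dots,x^T\in\mathcal X$ from the data and the randomness. This includes first-order updates with any batch size, implicit or unrolled differentiation, and exhaustive search.

### 2.2 Excess Risk and Error Decomposition

Fix the inner samples. The *reachable set* $W$ consists of the values of $w^T$ over all schedules in $\mathcal X^T$. It does not depend on the validation set. Define
$$
\Delta=\max_{\pm}\ \mathbb E\sup_{u\in\mathcal X\times W}\pm\big(\mathcal R(u)-\mathcal R_m(u)\big).
$$
For every outer rule, the absolute gap is at most $\Delta$. Since $\mathbb E\inf\mathcal R_m\le\inf\mathcal R$, we also have
$$
\mathbb E\,\mathcal R(x^T,w^T)-\inf_{\mathcal X\times W}\mathcal R\ \le\ \Delta+\mathbb E\Big[\mathcal R_m(x^T,w^T)-\inf_{\mathcal X\times W}\mathcal R_m\Big].
$$
So $\Delta$ plus the optimization error bounds the excess risk relative to the best schedule. Our bounds on $\Delta$ hold for every sequence of inner samples.

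### 2.3 Preliminaries

**Assumption 1 (Continuity).** Each $f(\cdot;\xi)$ is $1$-Lipschitz, $\mathcal R$ is finite, and $\|\nabla_wg\|\le1$.

**Assumption 2 (Smoothness).** $\|\nabla_wg(x,w;\zeta)-\nabla_wg(\bar x,\bar w;\zeta)\|\le\|x-\bar x\|+\|w-\bar w\|$.

Up to normalization, these conditions follow from Assumptions 1 and 2 of Zhang and Yuan (2026). If the three unit constants are $\ell_f,\ell_g,L$ instead, replace $\gamma,D,\mu$ by $L\gamma,\ LD/\ell_g,\ \mu/L$ and multiply every bound by $\ell_f\ell_g/L$.

**Definition 1 (Lower-level classes).** The class **NC** has no further condition. In **CC**, every $g(x,\cdot,\cdot;\zeta)$ is convex–concave. In **SC**, it is $\mu$-strongly-convex–$\mu$-strongly-concave with $0<\mu\le1$. In **C**, it is convex and there is no variable $z$. No convexity is required of $f$, or of $g$ in $x$.

**Definition 2 (Gaussian width).** $\omega(U)=\mathbb E\sup_{u\in U}\langle G,u\rangle$, where $G$ is a standard Gaussian vector.

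The symbols $c,C,\lesssim,O(\cdot)$ involve only absolute constants. We use three standard facts (Vershynin, 2018, Chapters 4, 7 and 8).

- **(F1)** A finite set $U$ in a ball of radius $\rho$ has $\omega(U)\le\rho\sqrt{2\log|U|}$. The set $\mathcal X$ contains an $\varepsilon$-net of size at most $(1+2D/\varepsilon)^d$.
- **(F2)** (Sudakov) If $U$ is $\varepsilon$-separated, then $\omega(U)\ge c\varepsilon\sqrt{\log|U|}$.
- **(F3)** (Talagrand) If a centered process satisfies $\|Z_u-Z_v\|_{\psi_2}\le a\|u-v\|$ on $U$, then $\mathbb E\sup_UZ_u\le Ca\,\omega(U)$.

## 3 Theoretical Assessments

Set
$$
\tau=\sum_{t,k}\gamma^{t,k},\qquad V=\sum_{t,k}(\gamma^{t,k})^2,\qquad \iota=\log(2Dm),\qquad \Psi(n)=\min\{1,\sqrt{n/m}\}.
$$
Let $\Lambda=V$ for simultaneous updates and $\Lambda=\tau$ for alternating updates. Table 2 summarizes the results. The proofs are in Appendices A to C.

| Lower level | Update | Worst-case gap | With $\gamma^{t,k}=c/(k+1)$ and $m\ge dT^2$ |
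|---|---|---|---|
| C | Descent | $\tau\Psi(d)$ | $T\sqrt{d/m}$ |
| CC | Simultaneous | $\tau\Psi(d)+\sqrt V\,\Psi(dTV)$ | $T^{3/2}\sqrt{d/m}$ |
| CC | Alternating | $\tau\Psi(d)+\sqrt V\,\Psi(dT\tau)$ | $T^{3/2}\sqrt{d/m}$ |
| NC | Either | $\tau\Psi(dT\tau)$ | $T^2\sqrt{d/m}$ |

*Table 2: Matching upper and lower bounds for TSGDA-1 under the conditions of Theorem 6. Logarithmic factors are omitted.*

### 3.1 Connection between Gaussian Width and Generalization

**Lemma 1.** *Under Assumption 1, if every point of $W$ is within distance $r$ of a finite set $W_0\subset\mathcal W$, then*
$$\Delta\lesssim D\Psi(d)+\omega(W_0)/\sqrt m+r.$$

Counting schedules bounds the width by about $\tau\sqrt{dT}$, even if every inner step is a contraction. The next theorem removes the factor $\sqrt T$.

**Theorem 1 (Piecewise contraction principle).** *Let $(u_i)_{i\in I}$ and $(v_i)_{i\in I}$ be finite families in a Euclidean space with $\|v_i-u_i\|\le\delta$. Suppose that $I$ is partitioned into $q$ parts, and that $\|v_i-v_j\|\le\|u_i-u_j\|$ whenever $i$ and $j$ lie in the same part. Then*
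$$
\omega(\{v_i\})\le\omega(\{u_i\})+\frac\pi2\,\delta\sqrt{2\log q}.
$$

**Remark 1.** The case $q=1$ is the usual contraction principle. Taking $u_i=0$ and $q$ orthogonal vectors $v_i$ of length $\delta$ shows that the last term is asymptotically optimal up to the factor $\pi/2$.

### 3.2 Generalization Analysis for SSGDA and TSGDA-1

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then SSGDA and TSGDA-1 satisfy:*

*(I) in NC, $\ \Delta\lesssim D\Psi(d)+\tau\,\Psi\big(dT(\tau+\iota)\big)$;*

*(II) in CC, $\ \Delta\lesssim D\Psi(d)+\tau\Psi(d\iota)+\sqrt V\,\Psi\big(dT(\Lambda+\iota)\big)$;*

*(III) in C, $\ \Delta\lesssim D\Psi(d)+\tau\Psi(d\iota)$.*

**Remark 2.** First-order outer steps of size at most $1/(t+1)$ stay in a ball of radius $1+\log T$, so they need no constraint on $x$. With the step sizes of Zhang and Yuan (2026), part (I) gives $\widetilde O(T^2\sqrt{d/m})$. Their bound is free of $d$ and decays as $1/m$, but it improves on the trivial bound $O(D+\tau)$ only when $m$ is exponential in $T$.

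**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\gamma_{\max}$ be the largest inner step. Then SSGDA and TSGDA-1 satisfy the following.*

*(I) In SC, for all $T$ and $K$,*
$$
\Delta\lesssim D\Psi(d)+\frac1\mu\sqrt{\frac{d\iota}m}+\sqrt{\frac{\gamma_{\max}}\mu}.
$$
*For simultaneous updates with $\gamma_{\max}\le\mu$, the last term can be removed.*

*(II) In CC with simultaneous updates, $\Delta\lesssim D\Psi(d)+e^V\tau\sqrt{d\iota/m}$.*

**Remark 3.** For simultaneous SSGDA with steps $c/(t+1)$, part (II) grows only as $\log T$.

### 3.3 Generalization Analysis for TSGDA-2

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\tau$ be the larger of the two players' sums of step sizes. Then TSGDA-2 satisfies Theorem 2(I).*

*Suppose also that $Q=K$ and that each ascent loop reuses the step sizes and samples of the preceding descent loop. Then Theorem 2(II) holds with $\Lambda=\tau$ and with $V$ replaced by $\sum_t(\sum_k\gamma^{t,k})^2$.*

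### 3.4 Lower Bounds and Sharp Rates

In this subsection $\mathcal X$ is the unit ball, $d\ge2$ and $T\ge16$. Every round uses the same steps $\gamma^0,\dots,\gamma^{K-1}$, the smallest of which is $\gamma_{\min}$. Each step draws one training sample uniformly with replacement. Put $\mathcal L=\log(dmTK/\gamma_{\min})$, and consider the first-order outer update
$$
x^{t+1}=x^t-\eta\,\nabla_x\mathcal R_m(x^t,w^{t+1}),\qquad \eta=\frac1{2T},\qquad x^0=0. \tag{1}
$$
This value of $\eta$ meets the step-size condition of Zhang and Yuan (2026).

**Theorem 5.** *For TSGDA-1 in either order, there are instances satisfying Assumptions 1 and 2 with the following properties.*

*(I) In C, minimizing the validation risk over constant schedules has gap at least $c\tau\Psi(d)$. In SC, it has gap at least $c\min\{\tau,1/\mu\}\Psi(d)$.*

*(II) In CC, if $V\ge C\mathcal L$ and $m_2\ge8(TK)^2\sqrt m$, update (1) has gap at least $c\mathcal L^{-1}\sqrt V\,\Psi(dT\Lambda)$.*

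*(III) In NC, if $\tau\ge C\mathcal L$, update (1) has gap at least $c\mathcal L^{-1/2}\tau\Psi(dT\tau)$. This also holds for TSGDA-2, with $\max\{K,Q\}$ in place of $K$.*

*In (II) and (III), $f$ and $g$ are jointly $1$-Lipschitz and $1$-smooth in $(x,y,z)$.*

Let $\mathfrak G$ be the supremum of the gap of TSGDA-1 over all instances of a class, all training set sizes and all outer rules. Write $\approx$ for equality up to a factor $O(\mathcal L)$ in each direction.

**Theorem 6 (Sharp rates).** *If $\tau\ge1$, then*
$$
\mathfrak G\approx\begin{cases}
\tau\Psi(d)&\text{in C},\\
\tau\Psi(d)+\sqrt V\,\Psi(dTV)&\text{in CC with simultaneous updates},\\
\tau\Psi(d)+\sqrt V\,\Psi(dT\tau)&\text{in CC with alternating updates, if }V\ge C\mathcal L,\\
\tau\Psi(dT\tau)&\text{in NC, if }\tau\ge C\mathcal L.
\end{cases}
$$

**Remark 4.** The extra term in CC has a direct interpretation. Descent-ascent can read each early hyperparameter to precision $e^{-c\Lambda}$, which amounts to about $dT\Lambda$ bits in total. It can then magnify these bits to distance about $\sqrt V$. Gradient descent on a convex function magnifies nothing.

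**Remark 5.** Take a constant inner step $\gamma$ and $m\ge dT\tau$. Under the conditions of Theorem 6, the game multiplies the convex rate by
$$
1+\gamma\sqrt T\quad\text{(simultaneous)},\qquad\quad 1+\sqrt{\gamma T}\quad\text{(alternating)}.
$$
Up to logarithms, the game costs nothing exactly when $\gamma\lesssim T^{-1/2}$ in the first case and $\gamma\lesssim T^{-1}$ in the second. Neither threshold involves $K$.

## 4 Conclusion

The worst-case gap of warm-started BMO is governed by $d$, $T$, the sum of the inner steps and the sum of their squares. A convex–concave lower level adds one term to the rate for convex minimization, and this term cannot be removed.

The lower bounds are worst-case constructions. They use large inner dimension and the full validation set, and outer rules that inspect only a few validation samples can do better. We do not claim sharpness for alternating updates with $V<C\mathcal L$, for NC with $\tau<C\mathcal L$, or for TSGDA-2 in CC.

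## Appendix A. Proofs for Section 3.1

**Proof of Lemma 1.** The process $Z=\mathcal R-\mathcal R_m$ is centered and $2$-Lipschitz, so replacing $W$ by $W_0$ costs at most $2r$. Hoeffding's inequality gives $\|Z_u-Z_v\|_{\psi_2}\lesssim\|u-v\|/\sqrt m$. Apply (F3) to $\pm Z$, using $\omega(\mathcal X\times W_0)\le D\sqrt d+\omega(W_0)$. If $d>m$, first replace $\mathcal X$ by one of its points, at cost $4D$. ∎

**Proof of Theorem 1.** Discard repetitions of the pairs $(u_i,v_i)$. Put $p_i=(u_i+v_i)/2$ and $e_i=(v_i-u_i)/2$. Then $\|e_i\|\le\delta/2$, and the hypothesis becomes
$$
\langle e_i-e_j,p_i-p_j\rangle\le0\quad\text{for $i,j$ in the same part}. \tag{2}
$$
Let $G,G'$ be independent standard Gaussian vectors. For $|\theta|\le\pi/2$, the vectors $H=G\sin\theta+G'\cos\theta$ and $H'=G\cos\theta-G'\sin\theta$ are again independent standard Gaussians. Define
$$
X_i(\theta)=\langle G,p_i\rangle+\langle H,e_i\rangle=\cos\theta\,\langle H',p_i\rangle+\langle H,p_i\sin\theta+e_i\rangle
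$$
and $M(\theta)=\mathbb E\max_iX_i(\theta)$. Then $M(-\pi/2)=\omega(\{u_i\})$ and $M(\pi/2)=\omega(\{v_i\})$.

For $|\theta|<\pi/2$, every difference $X_i-X_j$ with $i\ne j$ has positive variance, so the maximizer $i^*$ is almost surely unique. By dominated convergence, $M'(\theta)=\mathbb E\langle H',e_{i^*}\rangle$.

Condition on $H$, and let $N_i$ be the set of values of $H'$ for which $i$ is the unique maximizer. Fix $\lambda>0$. We claim that the translates $N_i-\lambda e_i$ are disjoint as $i$ ranges over one part. If $a\in N_i$ and $b\in N_j$ with $i\neq j$, adding the two defining inequalities gives $\langle a-b,p_i-p_j\rangle>0$. By (2), this rules out $a-b=\lambda(e_i-e_j)$, which proves the claim.

The Gaussian measures of all the translates therefore sum to at most $q$. By the formula for a shifted Gaussian density,
$$
\mathbb E\Big[\exp\Big(\lambda\langle H',e_{i^*}\rangle-\tfrac12\lambda^2\|e_{i^*}\|^2\Big)\,\Big|\,H\Big]\le q.
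$$
Jensen's inequality gives $M'(\theta)\le\lambda^{-1}\log q+\lambda\delta^2/8$. The infimum over $\lambda$ is $(\delta/2)\sqrt{2\log q}$. Integrating over $\theta$ completes the proof. ∎

We also need an iterated version that tolerates some expansion.

**Lemma 2.** *Let $(u_{n,i})_{0\le n\le N}$, $i\in I$, be trajectories with $u_{0,i}=0$ and $\|u_{n+1,i}-u_{n,i}\|\le a_n$. Suppose that for each $n$ there are $s_n\ge0$ and a partition of $I$ into at most $q$ parts such that, within each part,*
$$
\|u_{n+1,i}-u_{n+1,j}\|^2\le\|u_{n,i}-u_{n,j}\|^2+s_n.
$$
*Put $S=\sum_ns_n$, $B=\sum_na_n+\sqrt S$ and $U=\{u_{N,i}:i\in I\}$.*

*(a) If $I$ is finite, then $\omega(U)\le\sqrt{S\log|I|}+3B\sqrt{\log q}$.*

*(b) For any $I$, if $S>0$, then $U$ has a finite $C\sqrt S$-net $U_0\subset U$ with $\omega(U_0)\le6B\sqrt{\log q}$.*

**Proof.** (a) Let $\sigma_n^2=\frac12\sum_{k\ge n}s_k$, and lift $u_{n,i}$ to $(u_{n,i},\sigma_n\mathbf e_i)$ with orthonormal vectors $\mathbf e_i$. At step $n$, lifted distances within a part do not increase, and each lifted point moves by at most $a_n+\sigma_n-\sigma_{n+1}$. The initial width is at most $\sqrt{S\log|I|}$ by (F1). Apply Theorem 1 at every step.

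(b) Let $U_0$ be a maximal $C\sqrt S$-separated subset of the bounded set $U$. For large $C$, (F2) gives $\sqrt{S\log|U_0|}\le\omega(U_0)/2$. Apply (a) with one index for each point of $U_0$ and rearrange. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Approximate nonexpansiveness

A *block* is one inner step of TSGDA-1, or one round of TSGDA-2 with loops matched as in Theorem 4. Within a block, both players use the same pairs $(\gamma_k,\zeta_k)$. Write $a=\sum_k\gamma_k$ and $g_k=g(\cdot;\zeta_k)$.

**Lemma 3.** *In CC, suppose that a block maps $w$ to $w^+$ under $x$, and $\bar w$ to $\bar w^+$ under $\bar x$. Then*
$$
\|w^+-\bar w^+\|^2\le\|w-\bar w\|^2+2a\|x-\bar x\|\,\|w-\bar w\|+32a^2.
$$
*For a single step in SC, the first term on the right can be multiplied by $1-2\mu a$.*

**Proof.** Consider a descent step from $y_k$ while the other player is at $z'$. Convexity and nonexpansiveness of the projection give
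$$
\|y_{k+1}-\bar y\|^2\le\|y_k-\bar y\|^2-2\gamma_k\big[g_k(x,y_k,z')-g_k(x,\bar y,z')\big]+\gamma_k^2.
$$
Each player moves by at most $a$ during the block. Hence the bracket is within $3a$ of $g_k(x,y,z)-g_k(x,\bar y,z)$. Sum over $k$ and add the analogous inequality for $z$:
$$
\|w^+-\bar w\|^2\le\|w-\bar w\|^2-2\sum_k\gamma_k\big[g_k(x,y,\bar z)-g_k(x,\bar y,z)\big]+14a^2. \tag{3}
$$
The same inequality holds with the two runs exchanged. Insert both into the identity
$$
\|w^+-\bar w^+\|^2=\|w^+-\bar w\|^2+\|\bar w^+-w\|^2-\|w-\bar w\|^2-2\langle w^+-w,\bar w^+-\bar w\rangle.
$$
The last term contributes at most $4a^2$. The two brackets add up to $E_k(y,\bar z)-E_k(\bar y,z)$, where $E_k=g_k(x,\cdot)-g_k(\bar x,\cdot)$. By Assumption 2, $E_k$ is $\|x-\bar x\|$-Lipschitz, and its two arguments are at distance $\|w-\bar w\|$. This proves the first claim.

For a single step in SC, strong convexity–concavity puts a factor $1-\mu a$ in front of $\|w-\bar w\|^2$ in (3). This gives the second claim. ∎

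### B.2 Two nets

Let $\mathcal X_0$ be a $(1/m)$-net of $\mathcal X$, of size $q$ with $\log q\lesssim d\iota$. In each block, partition the schedules according to the point of $\mathcal X_0$ nearest to the current hyperparameter. Within a part, $\|x-\bar x\|\le2/m$.

We also use a finer net of schedules. An update of one player, or a simultaneous update of both, satisfies
$$
\|w^+-\bar w^+\|\le(1+\gamma)\|w-\bar w\|+\gamma\|x-\bar x\|.
$$
For simultaneous updates in CC, the field $(\nabla_yg,-\nabla_zg)$ is monotone, so $1+\gamma$ improves to $\sqrt{1+\gamma^2}$.

Set $\Lambda=\tau$ in NC. In all cases, schedules that are within $\varepsilon$ in every round have outputs within $2\tau e^{2\Lambda}\varepsilon$. Taking $\varepsilon=e^{-2\Lambda}/m$ gives a set $I$ of schedules such that
$$
\log|I|\lesssim dT(\Lambda+\iota),\qquad\text{and their outputs form a }(2\tau/m)\text{-net of }W. \tag{4}
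$$
Finally, all iterates have norm at most $2\tau$. Lemma 1 with $W_0=\{0\}$ therefore gives
$$
\Delta\lesssim D\Psi(d)+\tau. \tag{5}
$$

### B.3 Proofs of Theorems 2 to 4

*Theorem 2(I).* Combine (4), (F1) and Lemma 1, and take the minimum with (5).

*Theorem 2(II).* By Lemma 3, the trajectories satisfy the hypotheses of Lemma 2 with $S=16\tau^2/m+32V$. Since $V\le\tau^2$, we have $B\lesssim\tau$. Apply Lemma 2(a) to the schedules in (4), and Lemma 2(b) to all schedules. With Lemma 1, the better of the two resulting bounds is
$$
\Delta\lesssim D\Psi(d)+\tau\sqrt{d\iota/m}+\sqrt S\,\Psi\big(dT(\Lambda+\iota)\big).
$$
Now use $\sqrt S\lesssim\sqrt V+\tau/\sqrt m$, and use (5) when $d\iota>m$.

*Theorem 4.* The same two proofs apply, with rounds as blocks.

*Theorems 2(III) and 3(II), and the last claim of Theorem 3(I).* Number the inner steps consecutively. Suppose that step $n$ is $\rho_n$-Lipschitz in $w$ for fixed $x$, and put $r_n=\prod_{k\ge n}\rho_k$. Let
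$$
B=\sum_nr_{n+1}\big(\gamma_n+|1-\rho_n|\sup\|w_n\|\big),
$$
where the supremum is over schedules. Rounding a schedule to $\mathcal X_0^T$ moves its output by at most $B/m$. For rounded schedules, the trajectories $r_nw_n$ satisfy Lemma 2 with $S=0$ and this value of $B$. Hence $\Delta\lesssim D\Psi(d)+B\sqrt{d\iota/m}$. It remains to bound $B$.

- In C, projected gradient steps are nonexpansive, so $\rho_n=1$ and $B=\tau$.
- In CC with simultaneous updates, take $\rho_n=\sqrt{1+\gamma_n^2}$. Since $\|w_n\|\le\tau$, we get $B\le e^{V/2}\tau(1+V/2)\le e^V\tau$.
- In SC, strong monotonicity and $\|\nabla_wg\|\le1$ give $\operatorname{diam}\mathcal W\le2/\mu$. For simultaneous steps with $\gamma_n\le\mu$, take $\rho_n=1-\mu\gamma_n/2\ge\sqrt{1-2\mu\gamma_n+\gamma_n^2}$. The sum $\sum_nr_{n+1}(1-\rho_n)$ telescopes to at most $1$, so $B\le4/\mu$.

*The first claim of Theorem 3(I).* Take $r_n=\prod_{k\ge n}(1-\mu\gamma_k)$, so that $\sum_nr_{n+1}\gamma_n\le1/\mu$. By Lemma 3, the trajectories $r_nw_n$ of all schedules satisfy Lemma 2 with
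$$
a_n=4r_{n+1}\gamma_n,\qquad S\le\frac8{\mu^2m}+\frac{32\gamma_{\max}}\mu.
$$
Thus $B\lesssim1/\mu$. Apply Lemma 2(b) and Lemma 1. ∎

## Appendix C. Proofs of the Lower Bounds

In every instance, $\xi=(j,\sigma)$ is uniform on $[J]\times\{\pm1\}$ for some $J\le m$. The validation set determines the vector $\nu$ of signed counts, $\nu_j=\sum_{i:j_i=j}\sigma_i$. We have $\mathbb E\nu_j^2=m/J$ and $\mathbb E\nu_j^4\le4(m/J)^2$. Hölder's inequality then gives
$$
\mathbb E\|\nu\|_1/m\ge\tfrac12\sqrt{J/m}. \tag{6}
$$

### C.1 Proof of Theorem 5(I)

Take $g=\frac\mu2\|y\|^2-\frac12\langle x,y\rangle$ on the ball of radius $1/(2\mu)$ in $\mathbb R^d$, with no variable $z$. For class C, take $\mu=0$ and the whole space. The constant schedule $x$ produces $y=Ax$, where $A\gtrsim\min\{\tau,1/\mu\}$ is a scalar.

Let $J=\min\{d,m\}$. By a volume comparison, the unit ball contains $\frac12$-separated points $x_s$ indexed by $s\in\{\pm1\}^J$. The loss
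$$
f(y;j,\sigma)=-\sigma\sum_ss_j\big(A/4-\|y-Ax_s\|\big)_+
$$
is $1$-Lipschitz and has population risk zero. Its minimum validation risk is $-A\|\nu\|_1/(4m)$, attained at one of the points $Ax_s$. The claim follows from (6). ∎

### C.2 Proof of Theorem 5(II)

The outer iterates will spell out a codeword of $\nu$ at a tiny scale. The inner iterates will store it and magnify it in two stages. The loss will then read it.

It suffices to construct $g$ with Lipschitz and smoothness constants $O(1)$, assuming that all inner steps are at most $1/4$. Indeed, dividing $g$ by an absolute constant has the same effect as dividing the inner steps by it.

Fix a smooth function $b:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

**Step 1: a linear code.** Set
$$
T_0=\lfloor T/8\rfloor,\qquad p=\lceil e^{\Lambda/256}\rceil,\qquad J=\min\Big\{m,\Big\lfloor\frac{(d-1)T_0\log p}{5\log(4m+1)}\Big\rfloor\Big\}.
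$$
Since $\Lambda\ge V\ge C\mathcal L$, we have $p\ge(4m+1)^5$ and $J\gtrsim\min\{m,dT\Lambda/\mathcal L\}$.

Draw vectors $\alpha_{t,j}$ independently and uniformly from $[p]^{d-1}$. For $\nu\in\mathcal N=\{\nu\in\mathbb Z^J:\|\nu\|_1\le m\}$ and $t\in[T_0]$, put
$$
k_t(\nu)=\sum_j\nu_j\alpha_{t,j}\ \in\ \mathcal K:=\mathbb Z^{d-1}\cap[-mp,mp]^{d-1}.
$$
For $\nu\ne\nu'$, the events $k_t(\nu)=k_t(\nu')$ are independent over $t$, and each has probability at most $p^{-(d-1)}$. There are at most $(4m+1)^J$ differences $\nu-\nu'$, and
$$
(4m+1)^J\,2^{T_0}\,p^{-(d-1)T_0/2}<1.
$$
We can therefore fix the $\alpha_{t,j}$ so that the codewords of distinct elements of $\mathcal N$ agree in fewer than $T_0/2$ positions.

**Step 2: the outer iterates.** Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $\beta_t(x_0)=b(3(4Tx_0-t))$, $\alpha_{0,j}=0$ and $h=c/(mT^3p\sqrt d)$. The loss will be $f=f_1(x;\xi)+f_2(w;\xi)$, where
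$$
f_1(x;j,\sigma)=-\frac{x_0}2-\frac{hm}\eta\,\sigma\sum_{t=0}^{T_0-1}\beta_t(x_0)\langle\alpha_{t+1,j}-\alpha_{t,j},x'\rangle.
$$
For small $c$, its gradient and Hessian have norm at most $3/4$ on the unit ball. Each $\beta_t$ is locally constant at the multiples of $1/(4T)$. By induction, (1) gives
$$
x_0^t=\frac t{4T}\quad(0\le t\le T),\qquad x'^{\,t}=h\,k_t(\nu)\quad(1\le t\le T_0),
$$
and $x'$ is constant afterwards. The iterates stay in the unit ball. At $x^T$ the value of $f_1$ does not depend on $\xi$, so $f_1$ contributes nothing to the gap.

**Step 3: the game.** Let $\zeta$ be uniform on $[m_2]$. Let $H$ be the $L^2$ space of real functions of independent uniform signs $(\epsilon_\zeta,\epsilon'_\zeta)_{\zeta\in[m_2]}$. This is a finite-dimensional Euclidean space.

Let $\mathcal H$ be the direct sum of copies of $H$ indexed by $(t,k)\in[T_0]\times\mathcal K$. We call the copies *cells*. Multiplication by a sign acts on each cell as a symmetric isometry. Let $e_{t,k}$ be the constant function $1$ in cell $(t,k)$, and define
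$$
\psi(x)=\sum_{t,k}\beta_t(x_0)\,b\big(9\|x'/h-k\|^2\big)\,e_{t,k}.
$$
The summands have disjoint supports. Hence $\|\psi\|\le1$, and its first two derivatives are $O(h^{-2})$. Moreover, $\psi(x^t)=e_{t,k_t(\nu)}$ for $t\in[T_0]$, and $\psi(x^t)=0$ in all other rounds.

Fix a smooth radial cutoff $P$ of the identity on $\mathcal H$, with $P(v)=v$ for $\|v\|\le2$ and $P(v)=0$ for $\|v\|\ge3$. Fix also a smooth radial convex function $\varphi$ that vanishes for $\|v\|\le1$, has bounded gradient and Hessian, and satisfies $\nabla^2\varphi\succeq C_0I$ for $2\le\|v\|\le3$. For example, take a multiple of $\phi(\|v\|)$, where $\phi(0)=\phi'(0)=0$ and $\phi''\ge0$ is supported in $[1,4]$ and equals $1$ on $[\frac32,3]$.

Put $P_\rho(v)=\rho P(v/\rho)$ and $\varphi_\rho(v)=\rho^2\varphi(v/\rho)$. Then $P_\rho$, $DP_\rho$ and $D^2P_\rho$ are $O(\rho)$, $O(1)$ and $O(1/\rho)$, independently of the dimension.

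Choose two smooth gates $\theta(x_0),\chi(x_0)\in[0,1]$ whose first two derivatives are $O(1)$, with the following values at $x_0=t/(4T)$:

- $\theta=0$ for $t\le T/8$ and for $t\ge T/2$, and $\theta=1$ for $T/4\le t\le3T/8$;
- $\chi=0$ for $t\le T/2$, and $\chi=1$ for $t\ge5T/8$.

Set $r=c_1\gamma_{\min}$, $R^2=V/(C_1\mathcal L)$ and $\kappa=r/(2R\sqrt V)$. The absolute constants $c_1\le1\le C_1$ are fixed below, and the hypothesis on $V$ ensures $R\ge1$.

The variables $y_1,y_2,z_1,z_2$ range over $\mathcal H$. For parameters $\lambda\in[0,1]$ and $0<\delta\le h^2r$, define
$$
\begin{aligned}
g={}&-\delta\langle\psi(x),P_r(y_1)\rangle+g_{\rm fast}+\varphi_r(y_1)-\varphi_r(z_1)+\lambda\kappa\chi\,\langle P_r(y_1),\epsilon'_\zeta P_R(z_2)\rangle\\
&+R^{-1}\big[\lambda\langle P_R(y_2),\epsilon_\zeta P_R(z_2)\rangle+\varphi_R(y_2)-\varphi_R(z_2)\big].
\end{aligned}
$$
For simultaneous updates, take
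$$
g_{\rm fast}=\theta\,\langle P_r(y_1),\epsilon_\zeta P_r(z_1)\rangle.
$$
For alternating updates, give the minimizer another variable $u\in\mathbb R^{m_2}$ and take
$$
g_{\rm fast}=\Phi(u_\zeta)+\theta\big[s(u_\zeta)\langle P_r(y_1),P_r(z_1)\rangle+\tfrac12\|P_r(y_1)\|^2\big].
$$
Here $\Phi$ is smooth and convex, with bounded first and second derivatives, $\Phi'(0)=-1$ and $\Phi''=1$ on $[0,1]$. The smooth function $s$ increases from $-1$ on $(-\infty,0]$ to $1$ on $[\gamma_{\min},\infty)$, with $s'=O(\gamma_{\min}^{-1})$ and $s''=O(\gamma_{\min}^{-2})$.

Since $\delta\le h^2r$, $\kappa R\le r$ and $r\le\gamma_{\min}$, the joint gradient and Hessian of every term of $g$ are $O(1)$.

We check convexity–concavity. The maps $P_\rho$ are nonlinear only on the shells $2\rho\le\|v\|\le3\rho$. There the terms containing them have Hessians $O(1)$ in $y_1$ or $z_1$, and $O(1/R)$ in $y_2$ or $z_2$. For a large absolute constant $C_0$, the $\varphi$-terms dominate these Hessians.

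The only coupling between two variables of the same player is the one between $u_\zeta$ and $y_1$. The terms involving $s'$ or $s''$ vanish unless $u_\zeta\in[0,\gamma_{\min}]$ and $\|y_1\|\le3r$. On that set,
$$
\nabla^2_{y_1}g\succeq\theta I,\qquad \partial_{u_\zeta}^2g\ge1-O(c_1^2),\qquad \|\partial_{u_\zeta}\nabla_{y_1}g\|=O(c_1\theta).
$$
For small $c_1$, the minimizer's Hessian is thus positive semidefinite. So $g$ belongs to CC.

**Step 4: storage and fast amplification.** Work on the event $\mathcal E$ that the $TK$ sampled values of $\zeta$ are distinct. It is independent of the validation set, and
$$\Pr(\mathcal E^c)\le(TK)^2/m_2\le1/(8\sqrt m).$$
As long as $\|y_1\|,\|z_1\|\le r$ and $\|y_2\|,\|z_2\|\le R$, the maps $P_\rho$ act as the identity and the $\varphi$-terms vanish. We analyze the resulting linear recursion and check that it stays in this region.

In this recursion, only the $T_0$ *active* cells $(t,k_t(\nu))$ become nonzero. After round $T_0$,
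$$
y_1=\frac{\delta\tau}T\sum_{t=1}^{T_0}e_{t,k_t(\nu)},\qquad z_1=y_2=z_2=0.
$$
From then on, all active cells evolve identically. At each step their contents are functions of the signs used earlier. The current signs are independent of those, so cross terms containing one current sign to the first power vanish.

Consider the rounds $T_0<t<T/2$, and write $a=\gamma\theta\le1/4$. At least $T/16$ of these rounds have $\theta=1$.

*Simultaneous updates.* Here $y_1^+=y_1-a\epsilon_\zeta z_1$ and $z_1^+=z_1+a\epsilon_\zeta y_1$. The squared norms $Y=\|y_1\|^2$ and $Z=\|z_1\|^2$ satisfy
$$
Y^+=Y+a^2Z,\qquad Z^+=Z+a^2Y.
$$
Thus $Z\le Y$ is preserved, $Y$ is nondecreasing, and $Y+Z$ is multiplied by $1+a^2$.

*Alternating updates.* The descent step sees $u_\zeta=0$, where $s=-1$, and moves $u_\zeta$ to $\gamma$. The ascent step therefore sees $s=1$. Hence
$$
y_1^+=(1-a)y_1+az_1,\qquad z_1^+=z_1+ay_1^+.
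$$
Both vectors remain nonnegative multiples of one fixed vector. Their norms $y,z$ satisfy
$$
2y^+-z^+=(1-a)\big[(2-a)y-(1-a)z\big],\qquad y^++2z^+\ge(1+a/2)(y+2z).
$$
The first identity shows that $z\le2y$ is preserved.

In both cases, $\|y_1\|$ grows during these rounds by a deterministic factor of at least $e^{\Lambda/64}/5$. Also, neither $\|y_1\|$ nor $\|z_1\|$ exceeds five times the value of $\|y_1\|$ at the end of these rounds. Choose $\delta$ so that this value is $r/5$. The recursion then stays in the linear region, and
$$
\delta\le re^{-\Lambda/64}/\gamma_{\min}\le h^2r.
$$
The last inequality holds because $h^{-2}\le e^{\Lambda/128+O(\mathcal L)}$ and $\Lambda\ge C\mathcal L$.

**Step 5: slow amplification.** For $t\ge T/2$, the variable $z_1$ is frozen. Write $a=\gamma\lambda/R$ and $a'=\gamma\lambda\kappa\chi\le a/2$. The updates are
$$
y_1^+=y_1-a'\epsilon'_\zeta z_2,\qquad y_2^+=y_2-a\epsilon_\zeta z_2,\qquad z_2^+=\vartheta z_2+a'\epsilon'_\zeta y_1+a\epsilon_\zeta y_2.
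$$
Here $\vartheta=1$ in the simultaneous case and $\vartheta=1-a^2-a'^2$ in the alternating case. The squared norms satisfy
$$
Y_1^+=Y_1+a'^2Z_2,\qquad Y_2^+=Y_2+a^2Z_2,\qquad Z_2^+=\vartheta^2Z_2+a'^2Y_1+a^2Y_2.
$$
Since $\vartheta^2\ge1-2(a^2+a'^2)$, the quantity $U=Y_2+Z_2/4$ satisfies
$$
U^+\ge(1+a^2/4)\,U+a'^2Y_1/4.
$$
If $\lambda=0$, then $U$ stays zero. If $\lambda=1$, then after round $\lceil5T/8\rceil$ we have $U\ge(\gamma_{\min}\kappa r)^2/100\ge e^{-O(\mathcal L)}$, with an implied constant independent of $C_1$. At least $T/4$ rounds remain, and they multiply $U$ by at least
$$e^{V/(32R^2)}=e^{C_1\mathcal L/32}.$$
Since $R^2\le TK$, a large $C_1$ makes the final value of $U$ exceed $R^2/4$. By continuity, we can choose $\lambda$ so that it equals $R^2/4$.

As $U$ is nondecreasing, $Y_2,Z_2\le R^2$ throughout. Also $Y_1\le r^2/25+\kappa^2VR^2<r^2$. The recursion therefore stays in the linear region and coincides with the algorithm.

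Put $v=(y_2,z_2/2)$ and $A=R/2$, and group the two components of $v$ cell by cell. We have shown the following.

$(*)$ *On $\mathcal E$, the final $v$ has norm $A/\sqrt{T_0}$ in each active cell and vanishes in all other cells.*

**Step 6: the read-out.** For $\nu\in\mathcal N$, let $\mathcal C_\nu$ be the set of vectors that have norm at most $A/\sqrt{T_0}$ in each cell $(t,k_t(\nu))$ and vanish elsewhere. It is closed and convex. Define
$$
B_\nu(v)=b\Big(\frac{400\operatorname{dist}^2(v,\mathcal C_\nu)}{A^2}\Big)\;b\Big(\frac{4\|v\|^2}{A^2}-4\Big).
$$
The squared distance to a closed convex set has a $2$-Lipschitz gradient. Hence $\nabla B_\nu$ has norm $O(1/A)$ and is $O(1/A^2)$-Lipschitz.

The supports of the $B_\nu$ are disjoint. To see this, suppose that $v$ is within $A/20$ of both $v_1\in\mathcal C_\nu$ and $v_2\in\mathcal C_{\nu'}$, with $\nu\neq\nu'$. By Step 1, the part of $v_1$ in the shared cells has norm at most $A/\sqrt2$. The rest of $v_1$ has norm at most $\|v_1-v_2\|\le A/10$. So $\|v\|<0.77A$, whereas $\|v\|\ge\sqrt3A/2$ on each support.

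Set
$$
f_2(w;j,\sigma)=-c_2A\,\sigma\sum_{\nu\in\mathcal N}\operatorname{sgn}(\nu_j)\,B_\nu(v).
$$
Since $A\ge1/2$, a small absolute constant $c_2$ makes $f=f_1+f_2$ both $1$-Lipschitz and $1$-smooth.

The term $f_2$ has population risk zero, and $|f_2|\le c_2A$. By $(*)$, its validation risk at the output equals $-c_2A\|\nu\|_1/m$ on $\mathcal E$. By (6), the gap is at least
$$
c_2A\Big(\frac7{16}\sqrt{\frac Jm}-\frac1{8\sqrt m}\Big)\ \gtrsim\ A\sqrt{\frac Jm}\ \gtrsim\ \mathcal L^{-1}\sqrt V\,\Psi(dT\Lambda).\qquad∎
$$

### C.3 Proof of Theorem 5(III)

Use Steps 1 and 2 with $\Lambda=\tau$, which require only $\Lambda\ge C\mathcal L$. Take $H=\mathbb R$, a single variable $y\in\mathcal H$, and $R=\tau+1$. Let $\mathrm{Hub}(y)$ equal $\|y\|^2/2$ in the unit ball and $\|y\|-1/2$ outside it. Define
$$
g=-\delta\langle\psi(x),P(y)\rangle-\mathrm{Hub}(y)+\tfrac12(1-\chi)\|P(y)\|^2+R^{-1}\varphi_R(y).
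$$
For $\delta\le h^2$, this function has Lipschitz and smoothness constants $O(1)$. The last term makes it coercive and vanishes along the trajectory.

Inside the unit ball, the update is $y^+=(1+\gamma\chi)y+\gamma\delta\psi(x^t)$. Choose $\delta$ so that $\|y\|=1$ at the end of round $\lfloor3T/4\rfloor$. By then at least $T/16$ rounds have had $\chi=1$, so $\delta\le e^{-\tau/32}/\gamma_{\min}\le h^2$.

In the remaining rounds, of which there are at least $T/8$, each step moves $y$ radially outward by $\gamma$. Thus the conclusion of $(*)$ holds surely, with $v=y$ and a deterministic $A\in[1+\tau/8,\,1+\tau]$. Step 6 gives a gap $\gtrsim\tau\sqrt{J/m}\gtrsim\mathcal L^{-1/2}\tau\Psi(dT\tau)$.

For TSGDA-2, assign this variable to the player with the larger sum of step sizes, and negate $g$ if that player is the maximizer. ∎

### C.4 Proof of Theorem 6

Here $D=1\le\tau$ and $\iota\lesssim\mathcal L$. Class C is contained in CC, so Theorem 5(I) applies to both. Theorems 2 and 5 therefore give every case except simultaneous updates with $V<C\mathcal L$.

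In that case, $TV\le\tau^2$ because all rounds use the same steps. Hence
$$
\sqrt V\,\Psi\big(dT(V+\iota)\big)\le\tau\,\Psi\big(d(V+\iota)\big)\lesssim\sqrt{\mathcal L}\,\tau\Psi(d),
$$
and Theorem 5(I) already matches the upper bound. ∎
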